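\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,dsfont,theorem,cite}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\re}{Re}
{\theorembodyfont{\itshape}\newtheorem{theorem}{Theorem}}
{\theorembodyfont{\itshape}\newtheorem{lemma}{Lemma}}
{\theorembodyfont{\upshape}\newtheorem{remark}{Remark}}
{\theorembodyfont{\upshape}\newtheorem{assumption}{Assumption}}
\newcommand{\1}{\mathds{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\mathcal{L}}

\begin{document}
\title{\Large\bf A Short Proof of Local Stability and Frequency Regulation\\
for Inverters with Capacitive Inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Monshizadeh et al.\ on
local stability and optimal frequency regulation in networks of inverters with
capacitive inertia. The hypotheses are the original ones: a connected lossless
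grid with constant voltage magnitudes and constant power loads, a connected
undirected communication graph, and an equilibrium with line angles in
$(-\pi/2,\pi/2)$. First, one linear substitution turns the linearized closed
loop, controller included, into a mass--spring--damper system in which every
coordinate is damped. Next, each eigenvalue is located by a single scalar
quadratic equation. The argument needs no Lyapunov function or invariance
principle, shows that the local convergence is exponential, and also covers
primary control.
\end{abstract}

\section{Introduction}
When converters replace synchronous machines, a grid loses the rotating masses
that buffer sudden changes of load. The DC-side capacitor of a converter can
take over this task if the AC frequency is made proportional to its voltage
\cite{Jouini}. Monshizadeh, De Persis, Stegink, Monshizadeh, and van der Schaft
\cite{ICI} studied networks of such \textit{Inverters with Capacitive Inertia}
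(ICI). Their main result \cite[Theorem~2]{ICI} states that, near an equilibrium
with line angles in $(-\pi/2,\pi/2)$, a distributed averaging controller
restores the nominal frequency and shares the load at least cost. The proof,
in the tradition of \cite{Trip}, shifts an energy function and checks its
convexity, dominates a sign-indefinite term in its derivative, and selects a
compact invariant sublevel set. It then applies LaSalle's principle and
identifies the largest invariant set.

We are not aware of a second proof for this model, but several are available
for distributed averaging control of the classical swing and droop models. In
\cite{Schiffer,Weitenberg}, LaSalle's principle is avoided by adding small
cross terms to the energy, which leads to estimates on block matrices.
Linearization is used in \cite{SimpsonPorco} for inverters without inertia,
together with a continuity argument for a generalized eigenvalue problem. With
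inertia, the spectral analysis in \cite{Andreasson} leads to a cubic matrix
polynomial, and assumes a small averaging gain and a sign condition on the
product of the electrical and communication Laplacians.

In this paper, we observe that the linearized controller acts as a set of
springs and massless dampers attached to the inverters. In the corresponding
coordinates the eigenvalue problem is quadratic and symmetric, with positive
definite damping, and stability can be read off from three signs. We obtain
both theorems of \cite{ICI} under unchanged hypotheses, with local exponential
convergence. No result of \cite{ICI} is used.

Several ingredients are borrowed. Viewing an integrator as a spring is
folklore. Testing a quadratic eigenvalue problem against its own eigenvector is
classical in vibration theory \cite{Tisseur}, and quadratic pencils are applied
to swing equations in, e.g., \cite{Gholami}. The closest precursor of our
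coordinates is \cite[Section~3.2]{Schiffer}, where the average controller state
is expressed through the phase angles. The step added here is the substitution
\eqref{e:sub}, which brings the entire controller into mechanical form.

Section~\ref{s:single} explains the idea on one inverter.
Section~\ref{s:network} treats the network, with the main proof in
Section~\ref{ss:secondary}. Section~\ref{s:example} evaluates a by-product of
that proof on an example.

\textbf{Notation } We write $[v]$ for the diagonal matrix with diagonal $v$,
$v^H$ for the conjugate transpose, and $\1$ for the all-ones vector. Sine and
cosine act entrywise. A \textit{mode} of a linear system $\dot x=Ax$ is a
complex solution $e^{\lambda t}x_0$ with $x_0\neq0$. Every eigenvalue $\lambda$
of $A$ has a mode, and on it differentiation is multiplication by $\lambda$.

The only stability result that we quote is Lyapunov's indirect method
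\cite[Corollary~4.3]{Khalil}: if $f$ is $C^1$ near $\bar x$, $f(\bar x)=0$, and
all eigenvalues of the Jacobian of $f$ at $\bar x$ have negative real part,
then $\bar x$ is \textit{locally exponentially stable} for $\dot x=f(x)$. That
is, there are $c,r>0$ and a neighborhood $\Omega$ of $\bar x$ such that every
solution starting in $\Omega$ satisfies
$\|x(t)-\bar x\|\le ce^{-rt}\|x(0)-\bar x\|$ for all $t\ge0$.

\section{Single Inverter with Capacitive Inertia}\label{s:single}
\subsection{ICI Model in \cite{ICI}}
An ICI with frequency $\omega>0$, nominal frequency $\omega^*>0$, power
setpoint $P_m$, and constant load $P_\ell$ obeys
\begin{equation*}
J\dot\omega=\omega^{-1}(P_m-P_\ell)-D(\omega-\omega^*).
\end{equation*}
Here $J=C_{\rm dc}/\kappa^2$ and $D=G_{\rm dc}/\kappa^2$, where $C_{\rm dc}>0$
and $G_{\rm dc}>0$ are the DC-side capacitance and conductance, and $\kappa$ is
the ratio of frequency to DC voltage.

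\subsection{Secondary Control}
Close the loop with $\dot P_m=-\omega^{-1}(\omega-\omega^*)$. In the variables
$w=\omega-\omega^*$ and $z=P_\ell-P_m$, the linearization at the origin is
$J\dot w+Dw+z/\omega^*=0$, $\dot z=w/\omega^*$. Substituting
$z=\theta/\omega^*$ gives $w=\dot\theta$ and
\begin{equation*}
J\ddot\theta+D\dot\theta+(\omega^*)^{-2}\theta=0 .
\end{equation*}
Thus the controller is a spring. The following elementary fact shows that this
oscillator is stable, and it will settle the network case as well.

\begin{lemma}\label{l:scalar}
Let $\mu\ge0$, $\delta>0$, and $\sigma\ge0$. If
$\mu\lambda^2+\delta\lambda+\sigma=0$ and $\re\lambda\ge0$, then $\lambda=0$
and $\sigma=0$.
\end{lemma}
\begin{proof}
If $\lambda\ne0$, then $\mu\lambda+\delta+\sigma/\lambda$ has real part at
least $\delta$ and cannot vanish. So $\lambda=0$, and hence $\sigma=0$.
\end{proof}

\section{Network of Inverters with Capacitive Inertia}\label{s:network}
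\subsection{Model}
Let $B\in\R^{n\times m}$ be the incidence matrix of a connected graph with $n$
inverters and $m$ lines, so that $\ker B^T=\R\1$. For lossless lines and
constant voltage magnitudes, the model of \cite{ICI} is
\begin{equation}\label{e:net}
\begin{aligned}
\dot\eta&=B^T\omega\\
J\dot\omega&=[\omega]^{-1}(P_m-P_\ell-B\Gamma\sin\eta)-D(\omega-\1\omega^*).
\end{aligned}
\end{equation}
The vectors $\eta$, $\omega$, $P_m$, and $P_\ell$ collect the line angles,
frequencies, setpoints, and constant loads. The inertia, damping, and line
coefficient matrices $J$, $D$, and $\Gamma$ are diagonal and positive definite.
As in \cite{ICI}, the line angles are differences of bus angles, so $\eta$
ranges over the invariant subspace $\im B^T$. All neighborhoods and
linearizations refer to this state space. The vector field is smooth wherever
the frequencies are positive.

\subsection{Primary Control}
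Let the setpoint be a constant vector $P_m=P_\ell^*$, and put
\begin{equation*}
\Delta_N=(\omega^*)^2-\frac{4\,\1^T(P_\ell-P_\ell^*)}{\1^TD\1}.
\end{equation*}

\begin{assumption}\label{a:primary}
We have $\Delta_N>0$ and, with $\omega_s=\frac12(\omega^*+\sqrt{\Delta_N})$,
some $\eta_s\in\im B^T\cap(-\frac\pi2,\frac\pi2)^m$ satisfies
\begin{equation*}
P_\ell^*-P_\ell=B\Gamma\sin\eta_s+D\1\omega_s(\omega_s-\omega^*).
\end{equation*}
\end{assumption}

The next statement contains \cite[Theorem~1]{ICI}. It is not needed for the
main theorem.

\begin{theorem}\label{t:primary}
Under Assumption~\ref{a:primary}, $(\eta_s,\1\omega_s)$ is a locally
exponentially stable equilibrium of \eqref{e:net} with $P_m=P_\ell^*$ and
$\eta\in\im B^T$.
\end{theorem}
\begin{proof}
By \eqref{e:net}, $J\dot\omega$ equals $[\omega]^{-1}$ times
\begin{equation*}
P_\ell^*-P_\ell-B\Gamma\sin\eta-D[\omega](\omega-\1\omega^*).
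\end{equation*}
This vector vanishes at $(\eta_s,\1\omega_s)$. Hence the point is an
equilibrium, and the derivative of $[\omega]^{-1}$ does not enter the Jacobian.
As $2\omega_s-\omega^*=\sqrt{\Delta_N}$, the linearization in $a=\eta-\eta_s$
and $w=\omega-\1\omega_s$ is
\begin{equation}\label{e:linP}
\dot a=B^Tw,\qquad J\dot w+D_sw+BK_sa=0,
\end{equation}
with $D_s=\sqrt{\Delta_N}\,D/\omega_s>0$ and
$K_s=\Gamma[\cos\eta_s]/\omega_s>0$.

Write $a=B^T\theta$, and fix the free multiple of $\1$ in $\theta$ by
$\1^T(D_s\theta+Jw)=0$. Then $\theta$ is a linear function of $(a,w)$.
Differentiating both relations along \eqref{e:linP} gives
$B^T(\dot\theta-w)=0$ and $\1^TD_s(\dot\theta-w)=0$, so $\dot\theta=w$.

On a mode, $(a,w)=(B^T\theta,\lambda\theta)$, so $\theta\neq0$. Multiplying the
second equation of \eqref{e:linP} by $\theta^H$ gives
\begin{equation*}
(\theta^HJ\theta)\lambda^2+(\theta^HD_s\theta)\lambda+a^HK_sa=0.
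\end{equation*}
If $\re\lambda\ge0$, Lemma~\ref{l:scalar} yields $\lambda=0$ and $a=0$, so
$(a,w)=0$, which is impossible. Lyapunov's indirect method now applies.
\end{proof}

\subsection{Secondary Control}\label{ss:secondary}
Let $Q>0$ be a diagonal matrix of cost coefficients, and put
\begin{equation*}
\bar\xi=\frac{\1^TP_\ell}{\1^TQ^{-1}\1}\,\1,\qquad P_m^\star=Q^{-1}\bar\xi .
\end{equation*}
The vector $P_m^\star$ minimizes $C(P_m)=\frac12P_m^TQP_m$ subject to
$\1^TP_m=\1^TP_\ell$, since it is feasible and
$C(P_m^\star+v)=C(P_m^\star)+C(v)$ whenever $\1^Tv=0$. The controller of
\cite{ICI} sets $P_m=Q^{-1}\xi$, and the closed loop is
\begin{equation}\label{e:closed}
\begin{aligned}
\dot\eta&=B^T\omega\\
J\dot\omega&=[\omega]^{-1}(Q^{-1}\xi-P_\ell-B\Gamma\sin\eta)
 -D(\omega-\1\omega^*)\\
\dot\xi&=-\la\xi-Q^{-1}[\omega]^{-1}(\omega-\1\omega^*),
\end{aligned}
\end{equation}
where $\la$ is the Laplacian of a connected undirected communication graph.

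Since $\la$ is symmetric and positive semidefinite with kernel $\R\1$, we can
write $\la=RR^T$, where $R\in\R^{n\times(n-1)}$ has independent columns and
$\1^TR=0$. Put $F=(\omega^*Q)^{-1}$. The network version of the substitution in
Section~\ref{s:single} is the following.

\begin{lemma}\label{l:sub}
The linear map $(\theta,\phi)\mapsto(a,z)$ given by
\begin{equation}\label{e:sub}
a=B^T\theta,\qquad z=F\theta+R\phi
\end{equation}
is a bijection from $\R^n\times\R^{n-1}$ onto $\im B^T\times\R^n$.
\end{lemma}
\begin{proof}
Both spaces have dimension $2n-1$. If $(a,z)=0$, then $\theta=\alpha\1$ and
$0=\1^Tz=\alpha\1^TF\1$. Hence $\theta=0$, and $R\phi=0$ gives $\phi=0$.
\end{proof}

\begin{assumption}\label{a:secondary}
Some $\bar\eta\in\im B^T\cap(-\frac\pi2,\frac\pi2)^m$ satisfies
$B\Gamma\sin\bar\eta=P_m^\star-P_\ell$.
\end{assumption}

This is Assumption~2 of \cite{ICI}, so the next statement contains the main
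theorem of that paper.

\begin{theorem}\label{t:main}
Under Assumption~\ref{a:secondary}, $(\bar\eta,\1\omega^*,\bar\xi)$ is a
locally exponentially stable equilibrium of \eqref{e:closed} in
$\im B^T\times\R^n\times\R^n$. In particular, every solution starting in some
neighborhood of this point converges to it, and $P_m$ converges to the optimal
injection $P_m^\star$.
\end{theorem}
\begin{proof}
At this point $B^T\omega$, $\la\xi$, and both vectors multiplied by
$[\omega]^{-1}$ in \eqref{e:closed} vanish. Hence it is an equilibrium, and the
derivative of $[\omega]^{-1}$ does not enter the Jacobian. In the variables
$a=\eta-\bar\eta$, $w=\omega-\1\omega^*$, and $z=\bar\xi-\xi$, the
linearization is
\begin{gather*}
\dot a=B^Tw,\qquad \dot z=Fw-RR^Tz,\\
J\dot w+Dw+BKa+Fz=0,
\end{gather*}
with $K=\Gamma[\cos\bar\eta]/\omega^*>0$. The first line says that
$(\dot a,\dot z)$ is the image of $(w,-R^Tz)$ under the bijection
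\eqref{e:sub}. In the coordinates $(\theta,\phi)$ we therefore have
$\dot\theta=w$ and
\begin{equation}\label{e:mech}
\begin{aligned}
J\ddot\theta+D\dot\theta+BKa+Fz&=0\\
\dot\phi+R^Tz&=0 .
\end{aligned}
\end{equation}
On a mode, multiply these equations by $\theta^H$ and $\phi^H$, respectively,
and add them. Since $\theta^HB=a^H$ and $\theta^HF+\phi^HR^T=z^H$, the result
is
\begin{equation}\label{e:quad}
\begin{aligned}
(\theta^HJ\theta)\,\lambda^2&+(\theta^HD\theta+\phi^H\phi)\,\lambda\\
&+(a^HKa+z^Hz)=0 .
\end{aligned}
\end{equation}
Here $(\theta,\phi)\neq0$, for otherwise $a$, $z$, and $w=\lambda\theta$ would
all vanish. By Lemma~\ref{l:sub}, also $(a,z)\ne0$. So the first coefficient in
\eqref{e:quad} is nonnegative and the other two are positive, and
Lemma~\ref{l:scalar} gives $\re\lambda<0$. Lyapunov's indirect method yields
local exponential stability, and $P_m=Q^{-1}\xi\to Q^{-1}\bar\xi=P_m^\star$.
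\end{proof}

\begin{remark}
In \eqref{e:mech}, $\theta$ holds the positions of $n$ damped masses, $\phi$
holds those of $n-1$ damped massless points, and $a$ and $z$ are the
elongations of the springs. In the original variables, the dissipation
$w^TDw+z^T\la z$ involves neither $a$ nor the mean of $z$. This is why an
energy argument, even after linearization, has to be completed by cross terms
or by a study of the motions without dissipation. In \eqref{e:mech} the same
dissipation reads $\dot\theta^TD\dot\theta+\dot\phi^T\dot\phi$. It is positive
definite in the velocities, and no such case remains.
\end{remark}

\begin{remark}\label{r:rate}
If an eigenvalue $\lambda$ is not real, then $\lambda$ and its conjugate are
the two roots of the real polynomial \eqref{e:quad}. Consequently,
\begin{equation*}
\re\lambda=-\frac{\theta^HD\theta+\phi^H\phi}{2\,\theta^HJ\theta}
\le-\min_i\frac{D_i}{2J_i}
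=-\min_i\frac{G_{{\rm dc},i}}{2C_{{\rm dc},i}} .
\end{equation*}
\end{remark}

\section{Numerical Example}\label{s:example}
The five inverters in \cite[Table~I]{ICI} have capacitances $1.0$, $1.2$,
$1.1$, $2.5$, $4.4$~mF and conductances $0.10$, $0.09$, $0.12$, $0.12$,
$0.18$~S. The ratio $G_{{\rm dc},i}/(2C_{{\rm dc},i})$ is smallest for the
fifth inverter, where it is about $20.45\ \mathrm{s}^{-1}$. By
Remark~\ref{r:rate}, every oscillatory mode of the linearization of
\eqref{e:closed} decays with a time constant below $49$~ms. This holds for all
connected grids, connected undirected communication graphs, costs, and loads
that satisfy Assumption~\ref{a:secondary}. The real modes are stable by
Theorem~\ref{t:main}, but may be slower.

\section{Conclusion}
In this paper, the two local convergence theorems of \cite{ICI} were proved
under their original hypotheses, and with exponential convergence, by writing
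the linearized network as a damped mechanical system. The main theorem follows
from the substitution \eqref{e:sub} and the signs of the coefficients in
\eqref{e:quad}. Like the statements in \cite{ICI}, ours do not specify the size
of the region of attraction. For estimating that region, the energy functions
of \cite{ICI,Weitenberg} remain the natural tool.

\end{document}
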